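# IntSecAgg: Perfect Secret Sharing over the Integers and the Bit Cost of Byzantine-Resistant Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resistant secure aggregation schemes such as BREA and ByzSecAgg compute exact pairwise distances from secret shares of the users' updates. To prevent overflow, they use a field larger than the update length $L$, so even binary updates cost $\Theta(L\log L)$ bits per user. We determine when this cost is necessary. Consider $N$ users, with $T$ colluders, $D$ dropouts and $A$ false reports, and let $R=N-D-2A$. Fix $N$ and the precision, and allow one round of sharing followed by short distance reports. The task is impossible if $R\le 2T$, costs $\Theta(L\log L)$ bits per user if $2T<R\le4T$, and costs $\Theta(L)$ bits if $R>4T$. The last case rests on a version of Shamir's scheme that works over the integers, is perfectly private, and has expected share length $b+O_N(1)$ for $b$-bit secrets. The lower bound holds for arbitrary encoders and tolerates interaction, error and leakage. For computations of degree $d$, the two thresholds are $dT$ and $2dT$.

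## I. Introduction

In federated learning, a server trains a model from updates that users compute on private data. Secure aggregation [2] lets it learn the sum of the updates without seeing them individually. A single Byzantine user can ruin a sum, so rules such as multi-Krum [3] first discard outliers on the basis of pairwise Euclidean distances. These distances must also be computed privately.

In BREA [4], each user distributes Shamir shares [5] of its update and reports the distances between the shares that it receives. In ByzSecAgg, Jahani-Nezhad, Maddah-Ali and Caire [1] pack $K$ coordinates into each share, which reduces the per-user load to about $2NL/K$ field symbols. However, a squared distance must fit in one symbol. With $b$-bit entries, the field-size condition of [1] makes each symbol about $2b+\log L$ bits long. For fixed precision, this headroom accounts for almost all of the traffic as $L$ grows.

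Existing results do not say whether the headroom is needed. Work on secure matrix multiplication [6], [7] and on multiplicative secret sharing [8] takes the arithmetic to be in a given finite field. There, $R$ responses suffice for a computation of degree $d$ exactly when $R>dT$. The communication lower bounds of [9], [10] are linear in the input length when the number of parties is fixed.

Another approach is to avoid modular arithmetic. Integer secret sharing [11] and analog coded computing [12] add noise of large magnitude and accept some leakage. Perfect sharing of a countably infinite set of secrets with countable shares is impossible [13].

For bounded secrets, a known phenomenon in probability leaves an opening. The marginal laws of three non-integrable variables need not determine the mean of their sum [14]. The following example is from Puccetti, Rigo, Wang and Wang [15]. Let $\Pr(J=j)=2^{-j-1}$ for $j\ge0$, and compare
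$$(2^J,\,2^J,\,-2^{J+1})\qquad\text{and}\qquad(2^{J+1},\,1,\,-2^{J+1}),$$
where the first two entries of the second triple are swapped with probability $1/2$. Each entry has the same law in both triples, yet the sums are $0$ and $1$. We can read this as a perfect additive sharing of a bit over $\mathbb Z$, with finite entropy. It resists only one curious party and does not support multiplication.

In this paper, we show exactly how far this phenomenon extends.

- We construct a ramp scheme over $\mathbb Z$ that hides $K$ bounded secrets perfectly from any $T$ users. It uses polynomials of degree $K+2T-1$, and this degree is optimal. Sums of any length never overflow.
- We use it to build IntSecAgg, which computes all distances and the aggregate with $O(L)$ bits per user when $R>4T$.
- We prove that every scheme with $R\le4T$ needs $\Omega(L\log L)$ bits. In that range, the overhead of [1], [4] cannot be removed by any encoding, linear or not.

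Table I compares the loads. To our knowledge, neither the construction nor the superlinear lower bound was known.

**Table I.** Leading term of the per-user load as $L\to\infty$, with $R=N-D-2A$.

| Approach | Condition | Load in bits |
|---|---|---|
| BREA [4] | $R\ge2T+1$ | $NL(2b+\log L)$ |
| ByzSecAgg [1], $K>1$ | $R\ge2K+2T-1$ | $\frac{2N}{K}L(2b+\log L)$ |
| IntSecAgg | $R\ge2K+4T-1$ | $\frac{2N}{K}L\,(b+O(TN\log N))$ |
| Any scheme | $R\le4T$ | $\Omega(L\log L)$ |

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathrm e(t)=\exp(2\pi\mathrm it)$. The $n$-th unit vector is $e_n$, and $|\theta|_{\mathbb T}$ is the distance from $\theta$ to $\mathbb Z$. Logarithms and entropies are in base 2.

## II. Problem Formulation

We follow the communication pattern of [1], but measure messages in bits and prescribe no field. User $i\in[N]$ holds a quantized update $\mathbf w_i\in\{0,\dots,2^b-1\}^L$ and independent private randomness. All links are private. A scheme has three phases.

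1. **Sharing.** User $i$ sends each user $n\ne i$ a share $Z_{i,n}$, which is a function of $\mathbf w_i$ and of user $i$'s randomness.
2. **Distance computation.** Each user sends the server a report of at most $L^{1-\varepsilon}$ bits, where $\varepsilon\in(0,1)$ is fixed.
3. **Aggregation.** The server announces a set $\mathcal U_{\mathrm s}$ of users, chosen from the distances by any rule. Each user sends it one further message.

### A. Threat Model

Up to $T\ge1$ users collude. In each of the last two phases, up to $D$ messages are missing and up to $A$ are arbitrary. We assume that $R=N-D-2A\ge2$.

Byzantine users may choose their updates freely in the allowed range, but we take their shares to be well formed. Checking shares, for which [1] uses commitments, is a separate task that we do not treat.

### B. The Goals

**1. Correctness.** The server always recovers the integers $\|\mathbf w_i-\mathbf w_j\|^2$ for all $i,j$, and the vector $\sum_{i\in\mathcal U_{\mathrm s}}\mathbf w_i$.

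**2. Privacy of the shares.** For every set $\mathcal T\not\ni i$ of at most $T$ users, the law of $Z_{i,\mathcal T}=(Z_{i,n})_{n\in\mathcal T}$ does not depend on $\mathbf w_i$.

**3. Privacy against the server.** Consider the server together with any $T$ users. The joint law of their randomness and of the messages prescribed to them depends only on those users' updates, the distances and the aggregate.

**Definition 1 (Per-user load).** The load $R_{\mathrm{user}}$ is the expected number of bits that a user sends under prefix-free encoding, averaged over the users and maximized over the updates. Its infimum over all schemes is $R^*_{\mathrm{user}}$.

## III. Preliminaries

### A. Signed Measures

A signed measure on $\mathbb Z^k$ is an absolutely summable real function, and $\delta_z$ is the unit mass at $z$. Put
$$\langle z\rangle=(1+\|z\|_1)^{1/2},\qquad\|\sigma\|=\sum_z|\sigma(z)|,\qquad\|\sigma\|_*=\sum_z|\sigma(z)|\langle z\rangle .$$
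Since $\langle z+z'\rangle\le\langle z\rangle+\langle z'\rangle$, convolution satisfies
$$\|\sigma*\tau\|_*\le\|\sigma\|_*\|\tau\|+\|\sigma\|\,\|\tau\|_*.\tag{1}$$
The same bound holds for the product measure $\sigma\otimes\tau$.

For $a\in\mathbb Z$, let $\sigma^{(a)}$ be the image of $\sigma$ under $z\mapsto az$. Then $\|\sigma^{(a)}\|\le\|\sigma\|$ and $\|\sigma^{(a)}\|_*\le\langle a\rangle\|\sigma\|_*$.

Let $\pi_{\mathcal S}$ be the map that sets all coordinates outside $\mathcal S$ to zero. The image $\pi_{\mathcal S}\sigma$ is the marginal of $\sigma$ on $\mathcal S$. Taking marginals commutes with dilation and respects convolution. Moreover, $\pi_{\mathcal S}\sigma=0$ if and only if the Fourier transform $\hat\sigma(\xi)=\sum_z\sigma(z)\mathrm e(\xi\cdot z)$ vanishes for all $\xi$ supported on $\mathcal S$.

### B. The Multiparty Cauchy–Schwarz Inequality

For $y_1,\dots,y_d\in\mathbb Z^L$, let
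$$G(y_1,\dots,y_d)=\sum_{\ell=1}^L\prod_{i=1}^dy_{i,\ell}.$$
The next inequality is due to Babai, Nisan and Szegedy. It follows by applying Cauchy–Schwarz once in each variable.

**Lemma 1 ([16]).** Let $\omega_1,\dots,\omega_d$ be independent, let $Y_i\in\mathbb Z^L$ be a function of $\omega_i$, and let $\chi$ be a character of $\mathbb Z$. Suppose that $|\Phi_i|\le1$ and that $\Phi_i$ depends only on $(\omega_j)_{j\ne i}$. Then, with independent copies $Y_i'$,
$$\Big|\mathbb E\,\chi(G(Y_1,\dots,Y_d))\prod_i\Phi_i\Big|^{2^d}\le\mathbb E\,\chi\big(G(Y_1-Y_1',\dots,Y_d-Y_d')\big).$$

## IV. The Proposed Scheme

### A. Ramp Sharing over the Integers

Assume that $N\ge K+2T$, and set
$$\Delta=(2N)!,\qquad\Gamma=\Delta^T,\qquad\Lambda=\Gamma\Delta.$$
Let $\mathcal C$ be the group of integer polynomials of degree less than $2T$. We identify $\rho\in\mathcal C$ with its vector of values $(\rho(1),\dots,\rho(N))\in\mathbb Z^N$. The following statement, proved in Section V-B, replaces the uniform noise of Shamir's scheme.

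**Proposition 1.** For each $n\in[N]$ there are probability laws $\mu_{n,0},\mu_{n,1}$ on $\mathcal C$, with $\|\mu_{n,a}\|_*\le N^{O(TN)}$, that have the following property. If $\rho\sim\mu_{n,a}$ and $|\mathcal S|\le T$, then the law of $\pi_{\mathcal S}(\rho+a\Gamma e_n)$ is the same for $a=0$ and $a=1$.

As in packed secret sharing [17], the secrets are values of a polynomial. Let $\beta_k=1-k$ for $k\in[K]$, and let $Q(x)=\prod_k(x-\beta_k)$. Given secrets $s_1,\dots,s_K\in\{0,\dots,2^b-1\}$, let $P$ be the polynomial of degree less than $K$ with $P(\beta_k)=s_k$. Define
$$c_n=\frac{\Delta P(n)}{Q(n)}=\Delta\sum_k\frac{s_k}{(n-\beta_k)Q'(\beta_k)}.$$
Because the $\beta_k$ are consecutive integers, $P$ takes integer values on $\mathbb Z$ and $\Delta P\in\mathbb Z[x]$. Also, $Q(n)$ divides $\Delta$. Hence $c_n$ is an integer, and $|c_n|<2^{b'}$ for $b'=b+\lceil\log(K\Delta)\rceil$.

Write $c_n+2^{b'}=\sum_{j=0}^{b'}a_{n,j}2^j$ in binary. Draw $\rho_{n,j}\sim\mu_{n,a_{n,j}}$ independently, and set
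$$F=\Lambda P+Q\sum_{n,j}2^j\rho_{n,j}.\tag{2}$$
The share of user $n$ is the integer $F(n)$.

### B. The Aggregation Protocol

Choose an integer $K$ with $1\le K\le\frac{R+1}2-2T$. Let $p$ be the least prime above $\max(4^bL,2N)$, and let $p'$ be the least prime above $2^bN$. The masking and decoding steps follow the design of [1].

1. **Sharing for the distances.** User $i$ pads its update with zeros and cuts it into $\lceil L/K\rceil$ blocks of length $K$. It shares block $t$ by an independent polynomial $F_{i,t}$ of the form (2).

2. **Sharing for the aggregate.** User $i$ also shares each block over $\mathbb F_{p'}$. It uses a uniformly random polynomial of degree less than $K+T$ whose values at the $\beta_k$ are the entries of the block.

3. **Sharing the masks.** For each $j\ne i$, user $i$ draws a uniformly random $\zeta_{ij}\in\mathbb F_p[x]$ of degree less than $R$, subject to $\sum_k\zeta_{ij}(\beta_k)=0$. It sends $\zeta_{ij}(n)$ to user $n$.

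4. **Reporting.** For each $i<j$, user $n$ reports the value at $n$ of
$$E_{ij}=\sum_t(F_{i,t}-F_{j,t})^2+\zeta_{ij}+\zeta_{ji}\pmod p.$$

5. **Distance recovery.** The server decodes $E_{ij}$ as a Reed–Solomon codeword and computes $\Lambda^{-2}\sum_kE_{ij}(\beta_k)$ in $\mathbb F_p$.

6. **Aggregation.** The server announces $\mathcal U_{\mathrm s}$. Each user returns the sum of its Step 2 shares from $\mathcal U_{\mathrm s}$, and the server decodes the result.

Only the short messages of Steps 3 and 4 use the large prime $p$.

## V. Analysis of the Proposed Scheme

### A. Main Results

**Theorem 1 (Perfect sharing over the integers).** The polynomial $F$ in (2) has integer coefficients, has degree at most $K+2T-1$, and satisfies $F(\beta_k)=\Lambda s_k$. The joint law of any $T$ shares does not depend on the secrets. A fixed prefix-free code represents each share with $b+O(TN\log N)$ bits in expectation.

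**Theorem 2 (Converse).** Let $d\ge2$ and $d\le R\le2dT$. Suppose that $\mathbf w_1,\dots,\mathbf w_d$ are independent and uniform on $\{0,1\}^L$, and are shared by arbitrary encoders as in the first phase. Assume that:

1. $I(\mathbf w_i;Z_{i,\mathcal T})\le\iota$ whenever $i\in[d]$, $i\notin\mathcal T$ and $|\mathcal T|\le T$.
2. Users $1,\dots,R$ can hold an interactive public discussion of at most $c$ bits whose transcript determines $G(\mathbf w_1,\dots,\mathbf w_d)$ with error probability at most $1/4$.

Then the shares sent by some user have joint entropy at least
$$\alpha_d\,L\log\frac{L}{c+\iota+1}-O_d(L),$$
where $\alpha_d>0$ depends only on $d$.

**Theorem 3 (Optimal load).** Fix $N,T,A,D,b$ and $\varepsilon$, and let $L\to\infty$. If $R\le2T$, no scheme exists. Otherwise,
$$R^*_{\mathrm{user}}=\begin{cases}\Theta(L\log L),&2T<R\le4T,\\[2pt]\Theta(L),&R>4T.\end{cases}$$

**Remark 1.** The degree in Theorem 1 is optimal. If the degree were at most $K+2T-2$, the $K$ secrets and any $2T$ shares would satisfy a linear relation with nonzero coefficients. It would read $l(\mathbf s)=U+V$, where $U$ and $V$ each depend on $T$ shares. By privacy, the law of $l(\mathbf s)-V$ would not depend on $\mathbf s$, and neither would the law of $V$. But no probability law on $\mathbb R$ is invariant under a nonzero translation.

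### B. Construction of the Masking Laws

The vector $\Gamma e_n$ is not in $\mathcal C$. We first construct a *signed* measure on $\mathcal C$ that imitates such a vector exactly on every $T$ coordinates. We then make it positive by a convolution.

The first step is a dyadic cutoff, similar to those used to prove spectral synthesis at a point [18].

**Lemma 2.** For integers $k,H\ge1$, there is a signed measure $\lambda$ on $\mathbb Z\times\mathbb Z^k$ with $\|\lambda\|=O(1)$ and $\|\lambda\|_*=O(k\sqrt H)$ such that:

1. Its first marginal is $\delta_1-\delta_0$.
2. $\hat\lambda(\theta,\eta)=0$ whenever $|\theta|_{\mathbb T}\le H\max_i|\eta_i|_{\mathbb T}$.

*Proof.* Fix real even Schwartz functions $\psi$ and $\phi$ on $\mathbb R$ as follows. The transform $\hat\psi$ equals $1$ on $[-\frac18,\frac18]$ and is supported in $(-\frac14,\frac14)$. The function $\phi$ is nonnegative, $\hat\phi(0)=1$, and $\hat\phi$ is supported in $(-\frac18,\frac18)$.

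For $M\ge1$ and $t\in\mathbb Z$, put $\psi_M(t)=\psi(t/M)/M$ and $\phi_M(t)=\phi(t/M)/M$. By Poisson summation, their transforms are $\hat\psi(M|\theta|_{\mathbb T})$ and $\hat\phi(M|\theta|_{\mathbb T})$. In particular, $\phi_M$ is a probability law, and $\|\phi_M\|_*=O(\sqrt M)$.

Let $u_{-1}=\delta_1-\delta_0$, and let $u_j=u_{-1}*\psi_{2^j}$ for $j\ge0$. The mean value theorem gives $|u_j(t)|=O\big(4^{-j}(1+2^{-j}|t|)^{-2}\big)$. Thus $\|u_j\|=O(2^{-j})$ and $\|u_j\|_*=O(2^{-j/2})$. Define
$$\lambda=\sum_{j\ge0}(u_{j-1}-u_j)\otimes\phi_{2^jH}^{\otimes k}.$$
By (1), the two norms of the $j$-th term are $O(2^{-j})$ and $O(2^{-j/2}k\sqrt H)$. This proves the norm bounds. The first marginal telescopes to $u_{-1}$.

Finally, the transform of the $j$-th term can be nonzero only if $|\theta|_{\mathbb T}>2^{-j}/8$ and $H|\eta_i|_{\mathbb T}<2^{-j}/8$ for all $i$. This proves the second property. ∎

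The next lemma changes the view of one coalition without affecting any coalition that misses a chosen member. It is the reason for using $2T$ noise coefficients.

**Lemma 3.** Let $n\in\mathcal S\subseteq[N]$ with $|\mathcal S|\le T$. There is a signed measure $\lambda_{\mathcal S,n}$ on $\mathcal C$, with $\|\lambda_{\mathcal S,n}\|=O(1)$ and $\|\lambda_{\mathcal S,n}\|_*\le N^{O(N)}$, such that
$$\pi_{\mathcal S}\lambda_{\mathcal S,n}=\delta_{\Delta e_n}-\delta_0,\qquad\pi_{\mathcal S'}\lambda_{\mathcal S,n}=0\quad\text{if }n\notin\mathcal S',\ |\mathcal S'|\le T.$$

*Proof.* For each such $\mathcal S'$, let
$$h_{\mathcal S'}(x)=\Delta\prod_{m\in(\mathcal S\cup\mathcal S')\setminus\{n\}}\frac{x-m}{n-m},\qquad h=h_\emptyset .$$
The degree is less than $2T$, and the denominator divides $(n-1)!(N-n)!$. Hence $h_{\mathcal S'}\in\mathcal C$.

The polynomial $h-h_{\mathcal S'}$ vanishes on $\mathcal S$. Division by a monic polynomial therefore gives
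$$h-h_{\mathcal S'}=\sum_{i=1}^kq_ig_i,\qquad g_i(x)=x^{i-1}\prod_{m\in\mathcal S}(x-m),\qquad k=2T-|\mathcal S|,$$
with integers $q_i$. The coefficients of $h-h_{\mathcal S'}$ are at most $N^{O(N)}$ in absolute value. Each exact division by $x-m$, where $m\ge1$, multiplies the $\ell_1$ norm of the coefficients by at most $2T$. So $\sum_i|q_i|\le H$ for one integer $H=N^{O(N)}$ and all $\mathcal S'$.

Take $\lambda$ from Lemma 2, and let $\lambda_{\mathcal S,n}$ be its image under $(t,y)\mapsto th+\sum_iy_ig_i$. This map has operator norm $N^{O(N)}$, which gives the norm bounds. On $\mathcal S$ the image vector equals $t\Delta e_n$, which gives the first identity.

Now let $\xi$ be supported on $\mathcal S'$. Then $\hat\lambda_{\mathcal S,n}(\xi)=\hat\lambda(\theta,\eta)$, where $\theta=\xi\cdot h$ and $\eta_i=\xi\cdot g_i$. Since $h_{\mathcal S'}$ vanishes on $\mathcal S'$, we have $\theta=\sum_iq_i\eta_i$. Thus $|\theta|_{\mathbb T}\le H\max_i|\eta_i|_{\mathbb T}$, and the transform is zero. ∎

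**Lemma 4.** For every $v\in\mathbb Z^N$ with $\|v\|_1=1$, there is a signed measure $\kappa$ on $\mathcal C$ with $\|\kappa\|_*\le N^{O(TN)}$ and
$$\pi_{\mathcal S}\kappa=\pi_{\mathcal S}\delta_{\Gamma v}\qquad\text{for all }|\mathcal S|\le T.$$

*Proof.* We construct $\kappa_t$ on $\mathcal C$ with the same marginals as $\delta_{\Delta^tv}$ on all sets of size at most $t$. Start with $\kappa_0=\delta_0$. For $1\le t\le T$, let $\sigma=\delta_{\Delta^{t-1}v}-\kappa_{t-1}$. By induction, its marginals on fewer than $t$ coordinates vanish. Define
$$\tau_{\mathcal S}=\sum_{y\in\mathbb Z^N}\sigma(y)\mathop{\ast}_{n\in\mathcal S}\lambda_{\mathcal S,n}^{(y_n)},\qquad\kappa_t=\kappa_{t-1}^{(\Delta)}+\sum_{|\mathcal S|=t}\tau_{\mathcal S}.$$
By (1) and Lemma 3, the convolution indexed by $y$ has $*$-norm at most $N^{O(N)}\langle y\rangle$. The sums therefore converge absolutely, and
$$\|\kappa_t\|_*\le N^{O(N)}\big(\|\kappa_{t-1}\|_*+\Delta^{t/2}\big).$$
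It follows that $\|\kappa_T\|_*\le N^{O(TN)}$.

Let $|\mathcal S|=t$. If $|\mathcal S'|\le t$ and $\mathcal S'\ne\mathcal S$, then some $n\in\mathcal S$ lies outside $\mathcal S'$. Its factor has zero marginal on $\mathcal S'$, so $\pi_{\mathcal S'}\tau_{\mathcal S}=0$. On $\mathcal S$ itself,
$$\pi_{\mathcal S}\tau_{\mathcal S}=\sum_y\sigma(y)\mathop{\ast}_{n\in\mathcal S}(\delta_{\Delta y_ne_n}-\delta_0)=\sum_{\mathcal V\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal V|}\pi_{\mathcal V}\sigma^{(\Delta)}=\pi_{\mathcal S}\sigma^{(\Delta)}.$$
Hence, on every set of size at most $t$, the marginal of $\kappa_t$ equals that of $(\kappa_{t-1}+\sigma)^{(\Delta)}=\delta_{\Delta^tv}$. Take $\kappa=\kappa_T$. ∎

**Lemma 5.** Let $\kappa$ be a signed measure on $\mathcal C$ with $\sum_z\kappa(z)=1$ and $\|\kappa\|_*\le W$. There is a probability law $\mu$ on $\mathcal C$ with $\kappa*\mu\ge0$ and $\|\mu\|_*\le(NW)^{O(1)}$.

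*Proof.* Put $r=64W^2$ and $M=8Wr$. Split $\kappa=\kappa'+\kappa''$ into its parts on $\|z\|_1\le r$ and on $\|z\|_1>r$. Then $\|\kappa''\|\le1/8$, so $\sum_z\kappa'(z)\ge7/8$.

Let $\nu$ be the probability law on $\mathcal C$ proportional to $\exp(-\|z\|_1/M)$, and define
$$\tau=\sum_{k\ge0}(2|\kappa''|)^{*k},\qquad\mu=\frac{\nu*\tau}{\|\tau\|}.$$
Since $2|\kappa''|*\tau=\tau-\delta_0$, we have $|\kappa''|*\mu\le\mu/2$ pointwise.

Translation by $u\in\mathcal C$ changes each value of $\nu$, and hence of $\mu$, by a factor of at most $\exp(\|u\|_1/M)$. Therefore
$$\kappa'*\mu\ge\Big(\tfrac78-W\big(\exp(r/M)-1\big)\Big)\mu\ge\tfrac58\mu.$$
Together, these bounds give $\kappa*\mu\ge\mu/8\ge0$.

It remains to bound $\|\mu\|_*$. By (1), $\|\tau\|_*\le1+2W\sum_{k\ge1}k4^{1-k}=O(W)$. The normalizing sum of $\nu$ is at least $1$, so
$$\mathbb E_\nu\exp\Big(\frac{\|z\|_1}{2M}\Big)\le\sum_{z\in\mathbb Z^N}\exp\Big(-\frac{\|z\|_1}{2M}\Big)\le(1+4M)^N.$$
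Jensen's inequality gives $\mathbb E_\nu\|z\|_1\le2MN\ln(1+4M)$. A final use of (1) completes the proof. ∎

*Proof of Proposition 1.* Take $\kappa$ from Lemma 4 with $v=-e_n$. The case $\mathcal S=\emptyset$ shows that its total mass is $1$. Take $\mu$ from Lemma 5, and put
$$\mu_{n,0}=\mu,\qquad\mu_{n,1}=\kappa*\mu.$$
Both are probability laws on $\mathcal C$, and both satisfy the norm bound by (1). For $|\mathcal S|\le T$, Lemma 4 gives $\pi_{\mathcal S}\mu_{n,1}=\pi_{\mathcal S}(\delta_{-\Gamma e_n}*\mu_{n,0})$, as required. ∎

### C. Privacy and Length of the Shares

*Proof of Theorem 1.* The degree, the integrality and the values at the $\beta_k$ follow from (2). The normalized shares satisfy
$$\Big(\frac{F(m)}{Q(m)}\Big)_{m\in[N]}=\sum_{n,j}2^j\big(\rho_{n,j}+a_{n,j}\Gamma e_n\big)-2^{b'}\Gamma\cdot(1,\dots,1).\tag{3}$$
The summands are independent. By Proposition 1, the law of each summand on any $T$ coordinates does not depend on $a_{n,j}$. This proves privacy.

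Apply subadditivity of the square root to (3). Since $\sum_{j\le b'}2^{j/2}=O(2^{b'/2})$, we obtain
$$\mathbb E|F(m)|^{1/2}\le2^{(b+C)/2}$$
for an integer $C=O(TN\log N)$. Write $F(m)=2^{b+C}q+r$ with $0\le r<2^{b+C}$. Send $r$ with $b+C$ bits, and send $q$ by an Elias code with $2\log(1+|q|)+O(1)$ bits. As $\mathbb E\sqrt{|q|}\le2$, the second part has constant expected length. ∎

**Remark 2.** The same construction shares real secrets in $[0,1]$ with perfect privacy. Use the infinite binary expansion of $c_n+2^{b'}$. The series in (2) converges almost surely because $\sum_{j<0}2^{j/2}<\infty$, and (3) still holds. Thus, with exact real arithmetic, $T$ additional degrees remove the leakage of analog polynomial sharing.

### D. The Converse

The proof resamples a sharing many times, keeping the shares of two coalitions fixed in turn. Privacy makes the successive secrets nearly independent, so their alternating sum has large entropy. A short discussion forces the two ends of this walk to carry a constant fraction of that entropy.

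Let $U$ and $V$ be functions of a random variable $\omega$. Define the *alternating walk* $\omega^1,\dots,\omega^{2m}$ as follows. The first element has the law of $\omega$. For odd $t$, draw $\omega^{t+1}$ from the law of $\omega$ given $V=V(\omega^t)$. For even $t$, draw it from the law of $\omega$ given $U=U(\omega^t)$. The *ends* of the walk are $U(\omega^1)$ and $U(\omega^{2m})$.

**Lemma 6.** Let $f$ and $g$ be $\{0,1\}$-valued functions of $U$ and $V$, respectively, and let $|\Psi(\omega)|\le1$. Then
$$|\mathbb E\,\Psi fg|^{2m}\le\mathbb E\Big[f(\omega^1)f(\omega^{2m})\prod_{t=1}^m\Psi(\omega^{2t-1})\overline{\Psi(\omega^{2t})}\Big].$$

*Proof.* Define $\mathcal K:L^2(U)\to L^2(V)$ by $\mathcal Kf=\mathbb E[\Psi f\mid V]$. Its adjoint is $\mathcal K^*g=\mathbb E[\overline\Psi g\mid U]$. Cauchy–Schwarz gives $|\mathbb E\Psi fg|^2\le(\mathcal K^*\mathcal Kf,f)$.

The operator $\mathcal K^*\mathcal K$ is positive, and the spectral measure of $f$ has mass at most $1$. Jensen's inequality therefore gives $(\mathcal K^*\mathcal Kf,f)^m\le((\mathcal K^*\mathcal K)^mf,f)$. Expanding the conditional expectations yields the stated expression. ∎

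*Proof of Theorem 2.* Let $\omega_i$ consist of the update and the encoding randomness of user $i\in[d]$. By averaging, we may fix all other data and coins without increasing the error.

Partition $[R]$ into $2d$ possibly empty groups $\mathcal P_1,\mathcal Q_1,\dots,\mathcal P_d,\mathcal Q_d$ of size at most $T$. Place user $i+1$ in $\mathcal P_i$ for $i<d$, and place user $1$ in $\mathcal P_d$. Then $i\notin\mathcal P_i\cup\mathcal Q_i$. Set
$$U_i=Z_{i,\mathcal P_i},\qquad V_i=Z_{i,\mathcal Q_i},\qquad\Sigma=\max_iH(U_i).$$
We bound $\Sigma$ from below.

**1) Removing atypical events.** Let $J_1=12d(\Sigma+1)$ and $J_2=12d(\iota+1)$. Let $\mathcal A_i$ be the set of values of $U_i$ that have probability at least $2^{-J_1}$. Then $|\mathcal A_i|\le2^{J_1}$, and Markov's inequality gives $\Pr(U_i\notin\mathcal A_i)\le1/(12d)$.

Let $\mathcal E_i$ be the event that the realized value of $\mathbf w_i$ has conditional probability at most $2^{J_2-L}$, both given $U_i$ and given $V_i$. The negative part of an information density has mean at most $1$, because $t\log(1/t)\le1$ on $[0,1]$. Its positive part here therefore has mean at most $\iota+1$. Markov's inequality gives $\Pr(\mathcal E_i^c)\le2/(12d)$.

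All these typical events hold together with probability at least $3/4$.

**2) Choosing a transcript.** Let $p$ be a prime to be chosen later, let $\chi(t)=\mathrm e(t/p)$, and let $\hat G$ be the output of the discussion. The expectation of $\chi(G-\hat G)$, restricted to the typical event, has real part at least $\frac34-2\cdot\frac14=\frac14$. There are at most $2^c$ transcripts, and $\hat G$ is constant on each.

The indicator of a transcript is a product of one factor per user, and each factor depends only on what that user knows. Grouping the factors for the best transcript gives
$$\Big|\mathbb E\,\chi(G(\mathbf w_1,\dots,\mathbf w_d))\prod_i\mathbf 1_{\mathcal E_i}f_ig_i\Big|\ge2^{-c-2}.\tag{4}$$
Here $f_i$ and $g_i$ are $\{0,1\}$-valued. They depend on $\omega_i$ only through $U_i$ and $V_i$, respectively, and may depend arbitrarily on the other $\omega_j$. We include the indicator of $U_i\in\mathcal A_i$ in $f_i$.

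**3) Replacing each source by a walk.** Put $m=p^3$. For $i=1,\dots,d$ in turn, fix all variables except $\omega_i$ and apply Lemma 6. Take $\Psi$ to be the product of all factors other than $f_i$ and $g_i$. Then average over the fixed variables, using Jensen's inequality.

At step $i$, every factor attached to an index $j\ne i$ becomes a product of copies of itself. This preserves its restricted dependence on source $j$. By multilinearity of $G$, the update $\mathbf w_i$ is replaced by
$$Y_i=\sum_{t=1}^{2m}(-1)^{t-1}\mathbf w_i(\omega_i^t).$$
After $d$ steps, (4) becomes
$$2^{-(c+2)(2m)^d}\le\Big|\mathbb E\,\chi(G(Y_1,\dots,Y_d))\prod_i\mathbf 1_{\bar{\mathcal E}_i}\Phi_i\Big|.\tag{5}$$
The $d$ walks are independent, and $\bar{\mathcal E}_i$ is the event that every element of walk $i$ lies in $\mathcal E_i$. The $\{0,1\}$-valued factor $\Phi_i$ depends on walk $i$ only through its ends. It vanishes unless both ends lie in $\mathcal A_i$.

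**4) Summing over the ends.** Split (5) according to the ends of all the walks. There are at most $2^{2dJ_1}$ nonzero terms. Within each term, $\Phi_i$ no longer depends on walk $i$.

Call the law of an alternating sum of $2m$ independent uniform binary vectors *ideal*. At each step of walk $i$, given the past, the probability of producing a specified update and lying in $\mathcal E_i$ is at most $2^{J_2-L}$. Restrict the walk to $\bar{\mathcal E}_i$ and to the chosen ends. The resulting subprobability law of $Y_i$ then has density at most $2^{2mJ_2}$ with respect to the ideal law.

We may therefore draw $Y_i$ from the ideal law, draw the walk from its restricted law given $Y_i$, and insert this density as a factor. The density depends only on source $i$. Since $d\ge2$, it can be divided by $2^{2mJ_2}$ and absorbed into some $\Phi_j$ with $j\ne i$.

Under the ideal law, the $L$ coordinates are independent. Lemma 1 now bounds each term by
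$$2^{2mdJ_2}\gamma^{L/2^d},\qquad\gamma=\mathbb E\,\chi(X_1\cdots X_d),$$
where the $X_i$ are independent and each is a sum of $2m$ independent differences of fair bits.

**5) Evaluating the bound.** For $a\not\equiv0\pmod p$,
$$0\le\mathbb E\,\chi(aX_i)=\cos^{4m}(\pi a/p)\le\exp(-2\pi^2m/p^2)\le1/p.$$
Fourier inversion gives $\Pr(p\mid X_i)\le2/p$. Conditioning on $X_2,\dots,X_d$ then gives $\gamma\le2d/p$. Substituting in (5) and taking logarithms,
$$2^{-d}L\log\frac p{2d}\le(c+2)(2m)^d+2mdJ_2+2dJ_1.\tag{6}$$

Let $u=c+\iota+1$. The theorem is trivial if $u>L$. Otherwise, Bertrand's postulate provides a prime $p$ between $(L/u)^{1/(3d)}$ and twice that number. Then $m\le8(L/u)^{1/d}$, so the first two terms on the right of (6) are $O_d(L)$. Since $J_1=12d(\Sigma+1)$, the theorem follows. ∎

### E. The Optimal Communication Load

*Proof of Theorem 3.* We first verify IntSecAgg for $R>4T$.

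**1) Correctness.** The polynomial $E_{ij}$ has degree less than $R$, because $2(K+2T-1)\le R-1$. As $N=R+D+2A$, Reed–Solomon decoding corrects $D$ erasures and $A$ errors. We have
$$\sum_kE_{ij}(\beta_k)\equiv\Lambda^2\|\mathbf w_i-\mathbf w_j\|^2\pmod p.$$
The squared distance is less than $p$, and $\Lambda$ is invertible since $p>2N$. So the distance is recovered exactly. The aggregate is decoded in the same way, and its entries are less than $p'$.

**2) Privacy.** The shares of Step 1 are private by Theorem 1. Those of Step 2 are uniform on any $T$ users, and the masks are independent of the updates.

Now add the server to a coalition $\mathcal T$. Condition on all the $F_{i,t}$ and on the coalition's view of Steps 1–3. If $i,j\in\mathcal T$, the coalition already knows $E_{ij}$. Otherwise, an outside user's mask makes $E_{ij}$ uniform among the polynomials of degree less than $R$ with the given values on $\mathcal T$ and the given sum over the $\beta_k$. This holds independently across pairs. Those given values are determined by the coalition's view and the distances.

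Similarly, for each block, the sum of the Step 2 polynomials of the users in $\mathcal U_{\mathrm s}\setminus\mathcal T$, if there are any, is uniform given its values on $\mathcal T$ and at the $\beta_k$. These values follow from the coalition's view and the aggregate. Hence the entire joint view can be simulated from the permitted information.

**3) Load.** By Theorem 1,
$$R_{\mathrm{user}}\le2N\lceil L/K\rceil\big(b+O(TN\log N)\big)+O(N^2\log p)=O(L).$$
Each report has $O(N^2\log p)=O(\log L)$ bits. Delivering the aggregate already requires $\Omega(L)$ bits, so $R^*_{\mathrm{user}}=\Theta(L)$.

**4) The range $2T<R\le4T$.** Take $K=1$, and replace (2) by ordinary Shamir sharing of degree $T$ over $\mathbb F_p$, with $\Lambda=1$. The same analysis gives load $O(L\log L)$.

For the converse, we claim that the correct reports of users $1,\dots,R$ determine the distances. Suppose that two executions agree on these reports. Among the other users, let $D$ be silent, let $A$ report as in the first execution, and let $A$ report as in the second. The server can receive this word in either execution, so the distances agree.

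Now take $\mathbf w_1,\mathbf w_2$ to be independent and uniform on $\{0,1\}^L$. The $R$ reports and the Hamming weights of $\mathbf w_1$ and $\mathbf w_2$ determine $G(\mathbf w_1,\mathbf w_2)$. They form a discussion of $c=O(L^{1-\varepsilon})$ bits. Theorem 2 with $d=2$ and $\iota=0$ gives share entropy $\Omega(L\log L)$. Expected prefix-free length is at least entropy, which proves the lower bound.

**5) The range $R\le2T$.** Use the same discussion, but partition $[R]$ into two groups $\mathcal P_1\ni2$ and $\mathcal P_2\ni1$ of size at most $T$. Condition on $U_i=Z_{i,\mathcal P_i}$ for $i=1,2$. By privacy, the two updates remain independent and uniform.

The indicator of each transcript is now a function of $\omega_1$ times a function of $\omega_2$. Lemma 1 with $\chi(t)=(-1)^t$ bounds the contribution of each transcript to $\mathbb E\,\chi(G-\hat G)=1$ by $2^{-L/4}$. Thus $c\ge L/4$, a contradiction for large $L$. ∎

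**Remark 3.** For computing $G$ on $d$ shared binary vectors, the thresholds are $dT$ and $2dT$. With $K=1$, a product of $d$ sharing polynomials has degree at most $2dT$ under (2), and at most $dT$ under modular Shamir sharing. Theorem 2, and the argument of Part 5 with $d$ groups, give the two converses.

**Remark 4.** If fixed-length messages are required, pad each Step 1 message to $\lceil L/K\rceil(b+O(TN\log N))$ bits and replace an overlong message by a failure symbol. The replacement depends only on that message, so the shares remain perfectly private. The length $l$ of each Elias codeword satisfies $\mathbb E\,2^{l/4}=O(1)$. By a Chernoff bound, the execution changes with probability at most $N^22^{-L/K}$.

### F. Comparison with ByzSecAgg

IntSecAgg replaces the symbol length $2b+\log L$ of [1] by $b+O(TN\log N)$, at the price of $2T$ additional responses. Theorem 3 shows that the resulting condition $R>4T$ is necessary for linear load.

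The improvement is asymptotic in $L$ for fixed $N$. Our additive term is too large to give a gain at $N=1000$, the size evaluated in [1]. We also make no claim that the masking laws can be sampled in time polynomial in $N$.

The converse relies on two features of the architecture of [1]: a share depends only on its sender's data, and the distance phase is short. With several further rounds of $\Theta(L)$-bit messages, a passive honest majority can evaluate a linear-size circuit for the distances [19].

## VI. Conclusion

We determined the order of the bit cost of computing exact distances from secret-shared updates with short reports. Linear cost is attainable exactly when $N-D-2A>4T$, by a heavy-tailed polynomial sharing that is perfectly private over the integers. Between $2T$ and $4T$, every encoding pays the logarithmic overhead of existing schemes. It remains open whether the additive term $O(TN\log N)$ can be reduced to $O(\log N)$, and what the leading constant is in the $L\log L$ range.
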